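# Unconditional Advantage for Equivariant Quantum Graph Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether equivariant quantum graph circuits (EQGCs) can classify graphs that classical graph neural networks of comparable size cannot, and prove an unconditional separation that is essentially as large as possible. For every $\epsilon>0$, we give one circuit, with a single qubit per node and with depth and parameters independent of the graph size $n$, that solves a classification task on featureless graphs with accuracy $1-\epsilon$. To exceed accuracy $1/2+\epsilon$ on this task, message-passing networks need depth times width $n^{2-\epsilon}$, even with identifiers, random features and virtual nodes. Graph transformers need depth times width $n^{1-\epsilon}$, and models in the Weisfeiler–Leman hierarchy need order $\Omega(n)$. The exponents $2$, $1$ and $1$ suffice for every graph function. We also prove a limitation: the output of a shallow circuit is close to a low-degree polynomial in the long-range wiring of its input. Consequently, telling one cycle from two admits at most a polylogarithmic advantage, however many qubits each node holds.

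## 1. Introduction

Quantum models for graphs are studied in the hope that they can do something classical models cannot. Mernyei, Meichanetzidis and Ceylan (2022) gave a framework for such models, the *equivariant quantum graph circuits*. These place a register on every node and apply the same gates at all nodes and along all edges. They proved that the circuits are universal on graphs of bounded size, and showed that one qubit per node already distinguishes some graphs that deterministic message passing cannot.

Neither result is an advantage over classical methods. The universality proof simulates a classical network with random node features, and such networks are universal themselves (Abboud et al., 2021). Any advantage must therefore lie in the resources used, such as depth and width. That paper ends by asking whether there is a quantum advantage, and whether a small number of qubits per node can be useful.

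We answer both questions, in terms of depth and width, for the smallest model in the framework. It has one qubit per node and no node features, and it predicts from the fraction of ones in a single measurement. Our contributions are as follows:

- We show that one-qubit circuits can run programs in which different nodes play different roles, with depth independent of the graph (Section 4).
- We construct a fixed one-qubit circuit whose task is almost maximally hard for message-passing networks, graph transformers and higher-order networks at the same time. The hardness holds on average and needs no complexity assumption (Section 5.1).
- We prove a polynomial approximation theorem for shallow circuits with any number of qubits per node. Up to logarithmic factors, it determines the cost of the cycles task used in the original experiments (Section 5.2).

Section 2 discusses earlier work, and Sections 3 and 4 define the classical and quantum models. Section 5 states the main results, and Section 6 discusses their scope. The appendix contains the full proofs.

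## 2. Related Work

Work on the expressivity of quantum graph models has mostly asked which graphs they distinguish. Szegedy (2019), Sauvage et al. (2026), and Beasley and Montanaro (2026) study circuits with one qubit per node as graph invariants. Raj et al. (2026) give an architecture that matches the set-based $j$-dimensional Weisfeiler–Leman test for $2\le j\le4$. Comparisons of this kind give no lower bound against classical networks with random features.

Unconditional quantum advantages are known in neighboring settings. Bravyi, Gosset and König (2018), Le Gall, Nishimura and Rosmanis (2019), and Flin, Li and Suomela (2026) separate shallow or local quantum computation from its classical counterpart, on tasks with many valid outputs. The closest result in machine learning is by Gilboa et al. (2024). They prove exponential savings in communication for distributed models, including certain graph networks, whose data are encoded in amplitudes. We know of no earlier unconditional separation for classification by EQGCs against randomized networks.

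Our classical hardness comes from $k$-fold Forrelation (Aaronson and Ambainis, 2018). We use the query lower bound of Bansal and Sinha (2021) and the lifting theorem of Chattopadhyay et al. (2019). The resulting communication separation is known; see also Sherstov, Storozhenko and Wu (2021). Our contribution is to realize it, on nearly $n^2$ input bits, with a fixed equivariant circuit on $n$ unlabeled qubits. Communication lower bounds for classical graph models follow Drucker, Kuhn and Oshman (2014), Loukas (2020), and Sanford et al. (2024). For higher-order models we use the construction of Cai, Fürer and Immerman (1992).

The circuit draws on computation by global control (Lloyd, 2018; Werner, 2026), ensemble control (Li and Khaneja, 2006), refocusing (Leung et al., 2000), and constant-depth counting gates (Green et al., 2002; Høyer and Špalek, 2005). Our limitation result is an analogue of the polynomial method (Beals et al., 2001), with the size of the readout in place of the number of queries. Hidden rewirings also appear in Moradi Kalarde et al. (2026), who use them to compare fermions with qubits.

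## 3. Graph Neural Networks

All graphs are simple and undirected, and have at most $n$ nodes. We define classical networks generously, since we prove lower bounds against them. Their nodes have distinct identifiers in $\{1,\dots,n\}$, and every function below is arbitrary and may depend on a shared random string.

**Definition 1.** A *global network* of depth $d\ge1$ and width $w\ge1$ keeps a $w$-bit state at each node, initialized from its identifier. In each of $d$ layers, a node computes its new state from its identifier, the identifiers of its neighbors, and the identifiers and states of all nodes. The prediction is a function of the final states.

This includes finite-precision graph transformers with one token per node and full attention, with masks or biases given by adjacency.

**Definition 2.** A *local network* is a global network in which a node sees only the identifiers and states of itself and its neighbors, together with the *pooled state*. The pooled state consists of the number of nodes and the coordinatewise sum, maximum and minimum of all states, read as vectors of fixed-point numbers. The prediction is a function of the final pooled state.

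This includes message-passing neural networks (MPNNs) with random features and a virtual node or pooling step in every layer.

A model is *bounded by $k$-WL* if its prediction has the same distribution on any two graphs that the $k$-dimensional Weisfeiler–Leman test does not distinguish. Standard higher-order networks are of this kind (Morris et al., 2019; Maron et al., 2019).

**Remark 1.** Every graph function is computed by a global network of depth $1$ and width $n$, in which each node writes down its adjacency row. It is also computed by a local network of depth $1$ and width $O(n^2)$, in which each row goes into its own block of coordinates. Finally, $n$-WL decides isomorphism.

## 4. Equivariant Quantum Graph Circuits

### 4.1. Model Setup

We use the *equivariantly diagonalizable unitary quantum graph circuits* (EDU-QGCs) of Mernyei et al. (2022). Every node holds $q$ qubits, initialized to $|0\rangle$. A circuit is a sequence of layers of two kinds:

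1. A *node layer* applies the same unitary to every node.
2. An *edge layer* applies the same diagonal two-node unitary, symmetric in the two nodes, to every edge.

The original definition allows a change of basis around an edge layer, which we absorb into the adjacent node layers. The *depth* is the number of edge layers. At the end, each node $v$ is measured in the computational basis, giving an outcome $y_v$.

**Definition 3.** A *$b$-bit readout* consists of an abelian group $\Gamma$ with $|\Gamma|\le2^b$, a map $\eta$ from outcomes to $\Gamma$, and a function $g:\Gamma\to[0,1]$. The model accepts with probability $\mathbb E\,g\big(\sum_v\eta(y_v)\big)$.

Any permutation-invariant aggregator is a function of the histogram of outcomes. It is therefore a readout with $b\le2^q\log_2(n+1)$.

### 4.2. Typed Programs

A single qubit leaves no room to store the role of a node. We first describe computations in which roles are given, and then remove them.

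**Definition 4.** Let $T$ be a finite set. A *typed graph* assigns a type in $T$ to each node, and has one qubit per node. A *program* is a finite sequence of the following instructions:

- $\mathsf{rotate}(\tau,U)$ applies a one-qubit unitary $U$ to every node of type $\tau$.
- $\mathsf{phase}(\sigma,\tau)$, for $\sigma\ne\tau$, applies $\mathrm{diag}(1,1,1,e^{i\pi/3})$ to every edge joining types $\sigma$ and $\tau$.

**Theorem 1.** *For every program there are an integer $K$ and a one-qubit EDU-QGC $C$ with the following property. Every typed graph $G$ can be turned into a featureless graph $G^+$, by attaching fewer than $K$ leaves to each node and forgetting the types, such that $C$ on $G^+$ acts as the program on $G$ and as the identity on the new leaves, up to a global phase. The number of leaves at a node depends only on its type and on its number of neighbors of each type.*

The role of a node is stored in its degree modulo $K$. An edge layer can rotate each qubit by an angle proportional to its degree, whatever the state of its neighbors, and this suffices to address the roles separately. The proof is in Appendix A.

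## 5. Expressivity Results

### 5.1. An Almost Maximal Separation

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there are a one-qubit EDU-QGC $C$ and constants $\theta,c>0$ such that the following holds for all large $n$. There are a distribution $\mu_n$ on featureless graphs with at most $n$ nodes, and an isomorphism-invariant Boolean label $f$ on its support, with two properties.*

*First, on every graph in the support, running $C$ once and predicting $1$ exactly when the fraction of ones exceeds $\theta$ gives $f$ with probability at least $1-\epsilon$.*

*Second, each of the following has accuracy at most $1/2+\epsilon$ under $\mu_n$:*

*(a) every local network with $dw\le n^{2-\epsilon}$;*

*(b) every global network with $dw\le n^{1-\epsilon}$;*

*(c) every model bounded by $\lfloor cn\rfloor$-WL.*

The circuit is chosen before $n$, whereas the classical models may depend on $n$ and $\mu_n$. By Remark 1, the bounds are optimal up to the factor $n^{\epsilon}$ in (a) and (b), and up to the constant in (c).

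The idea is that a constant number of edge layers can query the adjacency matrix in superposition. If one node in a set of rows and one node in a set of columns are excited, the circuit can read the corresponding entry. Counting modulo $2$ and modulo $3$ turns a binary address into such a selection in constant depth. In this way $O(M\log M)$ qubits run Forrelation on $M^2$ positions, while a classical network must move nearly that many bits through its node states. A further gadget masks the label with a bit that the circuit computes exactly and that the Weisfeiler–Leman test cannot see. The proof is in Appendix B.

**Remark 2.** Large degrees are needed for a separation of this form. In a depth-$d$ circuit, outcomes at distance more than $2d$ are independent, and each marginal is determined by a ball of radius $d$. On $n$-node graphs of maximum degree $n^{o(1)}$, the fraction of ones produced by a fixed circuit therefore concentrates around its mean. A local network with $dw=n^{o(1)}$ approximates this mean by collecting the balls.

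### 5.2. Limits of Shallow Circuits

We next ask whether shallow circuits help with long-range structure. Light cones alone do not settle this, because the readout depends on all outcomes jointly. Indeed, the readout can recover the entire graph if $b$ is large enough.

A *tail* of length $L$ is a path on $L$ nodes whose first node, the *tip*, has degree one in the graph, and whose other nodes have degree two. Suppose that $G^\circ$ has $2k$ disjoint tails with tips $u_1,\dots,u_k,v_1,\dots,v_k$. For a permutation $\pi\in S_k$, let $G_\pi$ be $G^\circ$ with the edges $u_iv_{\pi(i)}$ added.

**Theorem 3.** *Take an EDU-QGC of depth $d\ge1$, with any number of qubits per node and a $b$-bit readout. Suppose the tails have length $4d$, and let $p(\pi)$ be the acceptance probability on $G_\pi$. For every integer $1\le D\le k/2$, there is a real polynomial $Q$ of degree less than $D$ in the variables $\mathbf 1[\pi(i)=j]$ such that*

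$$|p(\pi)-Q(\pi)|\le 2^{b/2}\binom kD^{-1/2}\qquad\text{for all }\pi\in S_k.$$

The states at the tails are independent and identical. Configurations in which many tails differ thus have small eigenvalues, and the remaining configurations are sensitive to only a few values of $\pi$.

**Corollary 3.1.** *If such a circuit distinguishes the $n$-cycle from $n$-node unions of two cycles with error at most $1/3$, then $d\,(b+7)>n/16$. In particular, a constant number of qubits per node requires depth $\Omega(n/\log n)$, for any invariant aggregator. Conversely, for every $1\le d<n$, a classical MPNN with random features solves the task with depth $O(d)$ and a readout of $O((n/d)\log^2n)$ bits.*

Both statements are proved in Appendix C.

## 6. Conclusions, Discussions, and Outlook

One qubit per node and constant depth suffice for an almost maximal advantage over three families of classical graph models. On the cycles task, in contrast, quantum and classical models have the same trade-off between depth and readout size, up to logarithmic factors.

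The advantage concerns depth and width. It is not a separation in running time, since the label in Theorem 2 is computable in classical polynomial time. The task is engineered, the circuit is noiseless, and its constant depth is large. The lower bounds do not cover precomputed global features, or higher-order networks combined with identifiers. Theorem 3 does not cover layers given by Hamiltonians with noncommuting edge terms.

It remains open whether a comparable advantage holds for a natural graph property. We also do not know whether one-qubit circuits distinguish all non-isomorphic graphs, which is closely related to a conjecture of Szegedy (2019).

## A. Details on Typed Programs

### A.1. Proof of Theorem 1: Removing Types

**Lemma 1.1.** *Let $K\ge2$, $\zeta=e^{2\pi i/K}$ and $P=\mathrm{diag}(1,\zeta)$. For any $U_0,\dots,U_{K-1}\in SU(2)$, there are finitely many $A_j\in SU(2)$ and integers $m_j$ such that*

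$$\prod_jP^{cm_j}A_jP^{-cm_j}=U_c\qquad\text{for every }c\in\mathbb Z_K.$$

*Proof.* For each $m$, the tuples $(P^{cm}AP^{-cm})_c$ with $A\in SU(2)$ form a connected subgroup of $SU(2)^K$. Its complexified Lie algebra contains $(\zeta^{cm}|1\rangle\langle0|)_c$. By Fourier inversion in $m$, the span of these algebras contains the tuple with $|1\rangle\langle0|$ in any one coordinate and zero elsewhere. The same holds for $|0\rangle\langle1|$. These elements generate $\mathfrak{sl}_2(\mathbb C)^K$, so the real Lie algebras of the subgroups generate $\mathfrak{su}(2)^K$.

If a set generates the Lie algebra of a connected Lie group, every group element is a finite product of exponentials of real multiples of its members (Jurdjevic and Sussmann, 1972). This proves the claim. ∎

*Proof of Theorem 1.* Let $\deg_\sigma(v)$ be the number of neighbors of $v$ of type $\sigma$ in $G$. The *profile* of $v$ consists of its type and the residues $\deg_\sigma(v)\bmod12$ for all $\sigma\in T$. Put $K=1+|T|\,12^{|T|}$, and number the profiles by the residues modulo $K$ other than $1$. Attach fewer than $K$ leaves to each node so that its degree becomes congruent to the number of its profile. The new leaves are exactly the nodes with residue $1$.

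The edge layer with gate $P\otimes P$ applies $P^{\deg v}$ to each node $v$. By Lemma 1.1, a circuit that does not depend on the graph can therefore apply any prescribed one-qubit unitary to each profile and to the new leaves, up to a global phase. This implements $\mathsf{rotate}$.

For $\mathsf{phase}(\sigma,\tau)$, give the new leaves an extra type, and let $T'$ be the enlarged set of types. Given $s\in\{\pm1\}^{T'}$, conjugate the edge layer with gate $e^{i\phi Z\otimes Z}$ by Pauli $X$ on the nodes whose type has sign $-1$. The result is

$$\exp\Big(i\phi\sum_{uv\in E}s_{\mathrm{type}(u)}s_{\mathrm{type}(v)}Z_uZ_v\Big).$$

Take $\phi=\frac{\pi}{12}2^{-|T'|}s_\sigma s_\tau$ and multiply these commuting operators over all $s$. The average of $s_\sigma s_\tau s_{\sigma'}s_{\tau'}$ is $1$ if $\{\sigma',\tau'\}=\{\sigma,\tau\}$ and $0$ otherwise. The product therefore applies $e^{i\pi Z_uZ_v/12}$ exactly on the edges joining $\sigma$ and $\tau$. Now

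$$\mathrm{diag}(1,1,1,e^{i\pi/3})=e^{i\pi(1-Z_u-Z_v+Z_uZ_v)/12}.$$

It remains to apply $e^{-i\pi\deg_\tau(u)Z_u/12}$ at each node $u$ of type $\sigma$, and symmetrically at the nodes of type $\tau$. Up to sign, these unitaries depend only on the profile, so they are available. ∎

### A.2. Counting Gates

The third power of $\mathsf{phase}$ is the controlled-$Z$ gate and the fifth is its inverse, so programs can be inverted. We will also use one derived instruction.

**Lemma 1.2.** *Let $\tau\in T$, $\Sigma\subseteq T\setminus\{\tau\}$ and $R\subseteq\mathbb Z_6$. In a basis state, the* count *of a node of type $\tau$ is the number of its neighbors that have a type in $\Sigma$ and are in state $1$. Some program applies $iX$ to exactly those nodes of type $\tau$ whose count lies in $R$ modulo $6$.*

*Proof.* Fix a basis state of the nodes not of type $\tau$. Applying $\mathsf{phase}(\sigma,\tau)$ for all $\sigma\in\Sigma$ acts on a node with count $c$ as $P^c$, with $K=6$. Apply Lemma 1.1 with $U_c=iX$ for $c\in R$ and $U_c=I$ otherwise. ∎

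We say that these nodes *flip* on the counts in $R$. A sequence of flips acts on basis states as a classical reversible circuit, up to phases. The phases cancel if we apply the sequence, then a diagonal gate, and then the inverse sequence. They also have no effect when the sequence is followed only by measurement.

## B. Proof of Theorem 2: The Separation

We first fix a hard communication problem, and then give a program that solves it. We next add a bit hidden from the Weisfeiler–Leman test, and finally combine the two parts. Implicit constants may depend on $\epsilon$.

### B.1. The Communication Problem

Fix an odd integer $k>2/\epsilon$, and put $\delta=2^{-5k}$. Let $M=2^\ell$ and $N=M^2$, and let $H$ be the $N\times N$ Hadamard unitary. For $z=(z_1,\dots,z_k)\in(\{0,1\}^N)^k$, let $O_s$ be the diagonal matrix with entries $(-1)^{z_s(\cdot)}$, and define

$$\Phi(z)=\langle0|HO_kH\cdots HO_1H|0\rangle.$$

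The partial function $\mathrm{Forr}(z)$ equals $1$ if $\Phi(z)\ge\delta$, and $0$ if $|\Phi(z)|\le\delta/2$. We use two published results.

- **Bansal and Sinha (2021).** For fixed $k$, the bounded-error randomized query complexity of $\mathrm{Forr}$ is at least $N^{1-1/k}/\mathrm{polylog}\,N$.
- **Chattopadhyay et al. (2019).** For each $m$ there is $\gamma=\Theta(\log m)$ with the following property. Take a partial Boolean function on $m$ bits, and replace each bit by the inner product modulo $2$ of a $\gamma$-bit string held by Alice and one held by Bob. The bounded-error public-coin communication complexity of the result is at least a constant times the randomized query complexity of the function.

Index the $N$ positions by pairs $(i,j)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$. With $\gamma=\Theta(\ell)$, Alice holds bits $x_s(i,j,h)$ and Bob holds bits $y_s(i,j,h)$, for $s\le k$ and $h\le\gamma$. Define

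$$F(x,y)=\mathrm{Forr}(z),\qquad z_s(i,j)=\sum_hx_s(i,j,h)\,y_s(i,j,h)\bmod2.$$

Success probability $1/2+\epsilon$ can be raised to $2/3$ by $O(\epsilon^{-2})$ repetitions. The two results and Yao's minimax principle thus give the following.

**Lemma 2.1.** *There is a distribution $\nu$ on the domain of $F$ under which every protocol with success probability above $1/2+\epsilon$ communicates at least $M^{2-2/k}/\mathrm{polylog}\,M$ bits.*

### B.2. Querying the Edges

**Lemma 2.2.** *There are a program independent of $M$, and typed graphs $G(x,y)$ with $O(M\ell)$ nodes, such that the following hold.*

1. *After the program is run from the all-zero state, a designated node is measured as $F(x,y)$ with probability at least $1-\epsilon$.*
2. *The nodes and their types depend only on $M$, and are divided between Alice and Bob. The designated node belongs to Alice.*
3. *The edges within Alice's part depend only on $x$, and those within Bob's part only on $y$. The edges between the parts are fixed, and there are $O(\ell)$ of them.*

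*Proof.* Start with one *control* node and $2\ell$ *address* nodes, forming two types. Write a basis state of the address as $(a,a')\in\mathbb F_2^\ell\times\mathbb F_2^\ell$.

*Reading a table.* For a table $x_s$, add the following five groups of nodes. Each group has new types and counts its neighbors in the preceding group. The first group counts address nodes.

1. *Ports.* Each address node is adjacent to one port, which flips on odd counts and so copies it.
2. *Literals.* For each nonzero $r\in\mathbb F_2^\ell$, two nodes are adjacent to the ports of $a$ in the support of $r$. One flips on odd counts and the other on even counts, so they hold $\langle r,a\rangle$ and its negation. We do the same for $a'$. This group uses two types.
3. *Selectors.* For each $i\in\mathbb F_2^\ell$, a row selector is adjacent, for each nonzero $r$, to the literal holding $\langle r,a+i\rangle$. Its count is $0$ if $a=i$, and $M/2$ otherwise. It flips on multiples of $3$, and so holds $\mathbf 1[a=i]$. Column selectors similarly hold $\mathbf 1[a'=j]$.
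4. *Entries.* For each $j$ and $h$, node $(j,h)$ is adjacent to column selector $j$ and to the row selectors $i$ with $x_s(i,j,h)=1$. Its count is $\mathbf 1[a'=j]+x_s(a,j,h)$, and it flips on count $2$.
5. *Values.* For each $h$, one node is adjacent to all entries $(j,h)$ and flips on odd counts. It holds $x_s(a,a',h)$.

This gadget has $O(M\ell)$ nodes. Build the same gadget for $y_s$.

*One query.* Add $\gamma$ nodes, each adjacent to the two value nodes with the same index $h$ and flipping on count $2$. Add one more node that computes their parity, which is $z_s(a,a')$, and join it to the control. Run all these flips, apply controlled-$Z$ on this last edge, and undo the flips. The effect is $O_s$ on the address, conditioned on the control, with every auxiliary node restored to $|0\rangle$.

*The test.* Put the control in state $|+\rangle$. Apply the $k$ controlled queries, with a Hadamard gate on every address node before the first query and after each query. Since $k$ is odd, $H^{k+1}=I$, so the branch with control $0$ returns to the zero address. After a final Hadamard gate, the control is $0$ with probability $(1+\Phi(z))/2$. This is at least $1/2+\delta/2$ when $F=1$, and at most $1/2+\delta/4$ when $F=0$.

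Take $O(\delta^{-2}\log(1/\epsilon))$ copies with separate types. By Hoeffding's inequality, comparing the fraction of controls equal to $0$ with $1/2+3\delta/8$ gives $F$ with error at most $\epsilon$. This comparison is a fixed Boolean function. We compute it with a constant number of NAND gates, each a single node of its own type, and designate the last one.

Give Bob all gadgets for the tables $y_s$, and give Alice everything else. Each of Bob's constantly many gadgets meets the rest of the graph in $2\ell+\gamma$ fixed edges. ∎

### B.3. A Bit Hidden from Weisfeiler–Leman

For large even $m$, there is a connected cubic graph $\mathcal B$ on $m$ vertices with edge expansion bounded below by a positive constant (Bollobás, 1988). Hence, for some constant $c_0>0$, deleting at most $c_0m$ edges always leaves a *giant* component with more than $m/2$ vertices. Fix a vertex $v_0$, and write $E(v)$ for the three edges at $v$.

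For $t\in\{0,1\}$, put $t_{v_0}=t$ and $t_v=0$ for $v\ne v_0$. The typed graph $J_t$ has four types of nodes:

- For each edge $e$ of $\mathcal B$, there is a *pair* of nodes $e^0,e^1$.
- For each $e$, a *helper* is adjacent to $e^0$ and $e^1$.
- For each vertex $v$, there are four *middle* nodes $(v,\xi)$, where $\xi\in\mathbb F_2^{E(v)}$ has coordinate sum $t_v$. The node $(v,\xi)$ is adjacent to $e^{\xi_e}$ for each $e\in E(v)$.
- One designated node is adjacent to all middle nodes.

**Lemma 2.3.** *A program independent of $\mathcal B$ leaves the value $t$ on the designated node of $J_t$ with certainty.*

*Proof.* Apply Hadamard gates to the pairs. Flip each helper on odd counts, apply $\mathrm{diag}(1,i)$ to it, and undo the flip. Each pair is now in the state

$$\tfrac12\big(|00\rangle+i|01\rangle+i|10\rangle+|11\rangle\big),$$

whose coefficient matrix is $e^{i\pi X/4}/\sqrt2$. Applying $e^{i\pi X/8}$ to both nodes changes this matrix to $iX/\sqrt2$. So in every basis state of the superposition, exactly one node $e^{\omega_e}$ of each pair is in state $1$.

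Call $v$ *satisfied* if $\sum_{e\in E(v)}\omega_e=t_v$ modulo $2$. Counting neighbors in pairs, the middle nodes of $v$ have counts $3,1,1,1$ if $v$ is satisfied, and $2,2,2,0$ otherwise. Flip them on count $1$, and flip the designated node on odd counts. It then holds the parity of the number of satisfied vertices. Every edge has two endpoints, so the number of unsatisfied vertices has parity $t$. Since $m$ is even, so does the number of satisfied vertices. ∎

Call each pair, and each set of four middle nodes, a *cell*.

**Lemma 2.4.** *Extend $J_0$ and $J_1$ in the same way, by attaching equally many leaves to the nodes within each cell, and by adding any further nodes and edges that do not touch the cells or these leaves. If $3p\le c_0m$, then $(p-1)$-WL does not distinguish the resulting graphs.*

*Proof.* It suffices to show that Duplicator wins the bijective game with $p$ pebble pairs (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pebble pair, Duplicator chooses a bijection, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled map a partial isomorphism.

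Count the leaves as part of their cells. Let $S$ be a set of edges of $\mathcal B$ whose boundary modulo $2$ is $v_0+v$. Define $\varphi_S$ by exchanging $e^0$ and $e^1$ for $e\in S$, and by sending $(u,\xi)$ to $(u,\xi+\mathbf 1_S|_{E(u)})$ for $u\ne v$. Leaves follow their parents, and all other nodes are fixed. Then $\varphi_S$ is an isomorphism between the two graphs with the cell of $v$ removed.

The cell of an edge *blocks* that edge, and the cell of a vertex $u$ blocks $E(u)$. Duplicator maintains $S$ and $v$ such that the pebbles agree with $\varphi_S$, and $v$ lies in the giant component left by deleting the edges blocked by pebbled cells. In particular, the cell of $v$ carries no pebble. Initially $S=\emptyset$ and $v=v_0$. Lifting a pebble pair preserves the invariant.

To choose the bijection, consider each cell $A$. Pick $v_A$ in the giant component that remains when the edges blocked by $A$ are deleted as well. This component lies inside the current giant component, so some unblocked path joins $v$ to $v_A$. Add this path to $S$ modulo $2$, obtaining $S_A$. The map $\varphi_{S_A}$ is defined on $A$ and agrees with $\varphi_S$ on all pebbled cells.

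Duplicator plays $\varphi_{S_A}$ on each cell $A$ and the identity elsewhere. If Spoiler chooses a node of $A$, then $(S_A,v_A)$ restores the invariant. Otherwise $(S,v)$ still satisfies it. ∎

### B.4. Completing the Proof

*Proof of Theorem 2.* Take $m=2M\ell$, and form the union of $G(x,y)$ and $J_t$ with disjoint types. Add an *answer* node that is adjacent to the two designated nodes and flips on odd counts. Let $n_0=\Theta(M\ell)$ be the number of nodes so far. Finally, add *output* nodes of one further type, which are adjacent to the answer node and copy it.

This determines the whole program, independently of $M$ and of the number of output nodes. Let $K$ and $C$ be given by Theorem 1, and use $4Kn_0$ output nodes. Write $G^+(x,y,t)$ for the resulting featureless graph. It has between $(4K+1)n_0$ and $K(4K+1)n_0$ nodes.

Choose the largest $M$ for which the upper bound is at most $n$, so that $M=\Theta(n/\log n)$ and $m=\Theta(n)$. Give the nodes fixed identifiers, reserving $K-1$ for the possible leaves of each typed node. Let $\mu_n$ be the distribution of $G^+(x,y,t)$ for $(x,y)\sim\nu$ and an independent uniform bit $t$. The label is

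$$f=F(x,y)\oplus t.$$

*The quantum circuit.* By Lemmas 2.2 and 2.3, the answer node is measured as $f$ with probability at least $1-\epsilon$. The output nodes agree with it, and the added leaves remain $0$. If the answer is $1$, the fraction of ones is at least $4/(4K+1)>1/(2K)$. If it is $0$, the fraction is at most $1/(4K+1)$. So $\theta=1/(3K)$ works. The circuit behaves identically on isomorphic graphs and $\epsilon<1/2$, so $f$ is isomorphism-invariant.

*Local networks.* Fix $t$. Give Bob his nodes from Lemma 2.2 together with their leaves, and give Alice the rest. By the last assertion of Theorem 1, each party knows all edges at its own nodes. They simulate the network, using public coins for its random string.

For each layer and for the prediction, they exchange the states at the endpoints of the $O(\log n)$ crossing edges, and their contributions to the pooled state. This costs $O(dw\log n)$ bits in total. If the accuracy under $\mu_n$ exceeds $1/2+\epsilon$, it does so for some fixed $t$. Lemma 2.1 then gives

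$$dw\ge n^{2-2/k}/\mathrm{polylog}\,n.$$

Since $2/k<\epsilon$, this proves (a).

*Global networks.* The parties first tell each other which identifiers are in use, and then exchange all node states at every layer. This costs $O(ndw)$ bits. Lemma 2.1 now gives $dw\ge n^{1-2/k}/\mathrm{polylog}\,n$, which proves (b).

*Weisfeiler–Leman.* The type of a node of $J_t$ and its numbers of neighbors of each type are constant on cells and independent of $t$. The same therefore holds for its number of leaves. By Lemma 2.4, for a small constant $c$, the graphs $G^+(x,y,0)$ and $G^+(x,y,1)$ are not distinguished by $\lfloor cn\rfloor$-WL. They are equally likely and have opposite labels, which proves (c). ∎

## C. Proofs of the Limitation Results

### C.1. Proof of Theorem 3: Polynomial Approximation

We first approximate a single amplitude.

**Lemma 3.1.** *Let $W$ be an EDU-QGC of depth $2d$. Under the assumptions of Theorem 3, the function $\pi\mapsto\langle0|W(G_\pi)|0\rangle$ is uniformly within $\binom kD^{-1/2}$ of a polynomial of degree less than $D$.*

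*Proof.* Let $L_i$ and $R_i$ be the first $2d$ nodes of the tails at $u_i$ and $v_i$. The gates of an edge layer commute, so conjugating an operator by one edge layer enlarges its support by at most one step.

In $W(G_\pi)$, move each gate on a new edge $u_iv_{\pi(i)}$ to the end of the circuit, conjugating it by the later layers of $W(G^\circ)$ and keeping the moved gates in order. Its support stays within $L_i\cup R_{\pi(i)}$. Since all tails look alike, there is a unitary $B$, independent of $i$ and $\pi$, such that

$$W(G_\pi)=\Big(\prod_iB_{L_iR_{\pi(i)}}\Big)W(G^\circ).$$

Put $|\alpha\rangle=W(G^\circ)|0\rangle$ and $|\beta\rangle=B^\dagger|0\rangle$, and let $|\beta_\pi\rangle=\bigotimes_i|\beta\rangle_{L_iR_{\pi(i)}}$. The amplitude equals $\langle\beta_\pi,0|\alpha\rangle$, where $0$ refers to all remaining nodes.

The backward light cone of each $L_i$ or $R_i$ in $W(G^\circ)$ lies within its own tail. The reduced state of $|\alpha\rangle$ on these $2k$ sets is therefore a product $\rho_L^{\otimes k}\otimes\rho_R^{\otimes k}$.

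Fix an eigenbasis of $\rho_R$. Call a string $a=(a_1,\dots,a_k)$ of basis labels *almost constant* if some label occurs more than $k-D$ times. Let $\Pi$ project $R_1,\dots,R_k$ onto the span of the almost constant strings.

*The part outside $\Pi$ is small.* Suppose all multiplicities $m_j$ in a string are at most $k-D$. Moving a unit from one multiplicity to another that is at least as large does not decrease $\prod_jm_j!$. Hence $\prod_jm_j!\le(k-D)!\,D!$, and the string has at least $\binom kD$ rearrangements. These all have the same eigenvalue under $\rho_R^{\otimes k}$, which has trace one. That eigenvalue is thus at most $\binom kD^{-1}$, and

$$|\langle\beta_\pi,0|(1-\Pi)|\alpha\rangle|^2\le\langle\beta_\pi|(1-\Pi)\big(\rho_L^{\otimes k}\otimes\rho_R^{\otimes k}\big)(1-\Pi)|\beta_\pi\rangle\le\binom kD^{-1}.$$

*The part inside $\Pi$ has low degree.* Let $S_\pi$ move the content of $R_i$ to $R_{\pi(i)}$, so that $|\beta_\pi\rangle=S_\pi|\beta_{\mathrm{id}}\rangle$. Then

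$$\langle\beta_\pi,0|\Pi|\alpha\rangle=\sum_{a\text{ almost constant}}\langle\beta_{\mathrm{id}},0|\,\big(S_\pi^\dagger|a\rangle\langle a|\big)\,|\alpha\rangle .$$

The vector $S_\pi^\dagger|a\rangle=|a_{\pi(1)},\dots,a_{\pi(k)}\rangle$ depends only on the values $\pi^{-1}(j)$ at the fewer than $D$ positions $j$ where $a$ differs from its majority label. Any function of these values is a polynomial of degree less than $D$ in the indicators $\mathbf 1[\pi(i)=j]$. ∎

*Proof of Theorem 3.* Expand $g=\sum_\chi\hat g(\chi)\chi$ in the characters of $\Gamma$. By Cauchy–Schwarz and Parseval, $\sum_\chi|\hat g(\chi)|\le2^{b/2}$.

Let $C$ be the circuit, and let $P_\chi$ be the node layer with gate $|y\rangle\mapsto\chi(\eta(y))|y\rangle$. Then

$$\mathbb E\,\chi\Big(\sum_v\eta(y_v)\Big)=\langle0|C^\dagger P_\chi C|0\rangle,$$

and $C^\dagger P_\chi C$ is an EDU-QGC of depth $2d$. Apply Lemma 3.1 to each character, sum with the coefficients $\hat g(\chi)$, and take the real part. ∎

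### C.2. Proof of Corollary 3.1: Cycles

**Lemma 3.2.** *A polynomial of degree less than $D$ has the same average on all conjugacy classes of $S_k$ whose cycles have length at least $D$.*

*Proof.* View $\pi$ as a union of directed cycles, and a monomial as a directed graph with fewer than $D$ arcs. The average of the monomial over the class of $\pi$ is the number of injective homomorphisms from this graph to $\pi$, divided by a number independent of $\pi$. By Möbius inversion, it suffices to count all homomorphisms from its quotients, and we may treat their connected components separately.

In such a component, every cycle of the underlying multigraph has net directed length less than $D$ in absolute value. If all these net lengths are zero, there are exactly $k$ homomorphisms, one for each image of a fixed vertex. Otherwise there are none, because a nonzero net length is not divisible by the length of any cycle of $\pi$. Neither count depends on the class. ∎

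*Proof of Corollary 3.1.* Let $D=\lfloor n/(16d)\rfloor$ and $k=2D$. The lower bound is immediate if $D=0$. Otherwise, let $G^\circ$ consist of $k$ disjoint paths with $n$ nodes in total and at least $8d$ nodes each. Call the ends of the $i$-th path $v_i$ and $u_i$. The cycles of $G_\pi$ then correspond to the cycles of $\pi$.

The average acceptance probabilities on $k$-cycles and on products of two disjoint $D$-cycles differ by at least $1/3$. By Theorem 3 and Lemma 3.2,

$$\frac13\le2\cdot2^{b/2}\binom{2D}{D}^{-1/2}\le2^{1+(b-D)/2}.$$

Thus $D<b+6$, and $n/(16d)<b+7$. For constant $q$, every invariant aggregator has $b=O(\log n)$, which gives the depth bound.

For the classical algorithm, each node draws a name from $\{1,\dots,n^3\}$ and becomes a *leader* with probability $\min(1,3\ln n/d)$. With probability $1-o(1)$, the names are distinct, every path on $d$ nodes contains a leader, and there are at most $s=O((n/d)\log n)$ leaders. In $O(d)$ layers, each node learns its neighborhood of radius $d$.

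A node on a cycle of length at most $d$ detects this and adds $1$ to a counter. Since $d<n$, a nonzero counter means that there are two cycles. On longer cycles, each leader encodes its name and the names of the next leader in both directions as a nonzero element $\xi$ of a prime field. The field has size polynomial in $n$ and larger than $s$. The leader outputs $(\xi,\xi^2,\dots,\xi^s)$, and the other nodes output zero in these coordinates.

By Newton's identities, the sum of these vectors determines the set of encoded triples, and hence the number of cycles. The readout has $O(s\log n)$ bits. ∎
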